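# ECONOMIC DYNAMICS WITH LEARNING: CONVERGENCE FROM EXPLOSIVE BELIEFS

Claude

*Autonomous unpublished manuscript*

**Abstract**

General probability bounds for the convergence of adaptive learning require all admissible beliefs to generate stable dynamics. For algorithms with conditionally linear state dynamics we remove this requirement, except at the equilibrium itself. We assume continuous coefficients, an update that is asymptotically homogeneous in the state, iid shocks with enough moments, and slowly decreasing gains. The associated differential equation is extended to a system that also describes unit roots and explosive episodes. The convergence bound of Honkapohja and Evans then holds on compact subsets of the domain of attraction of this system. In their introductory least squares example this covers the whole E-stability basin of a stationary equilibrium. For explosive initial beliefs, under further regularity and nondegeneracy conditions, we obtain asymptotically exact probabilities of selecting each equilibrium. These probabilities need not have a limit as the gain tends to zero.

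## 1. Introduction

Whether agents who estimate their forecasting rules arrive at a rational expectations equilibrium (REE) is usually decided with an ordinary differential equation, following Ljung (1977) and Marcet and Sargent (1989). Honkapohja and Evans (1996), henceforth HE, built on Benveniste, Métivier and Priouret (1990) to show that no projection facility is needed for this purpose. Suppose that at date $n$ the state is $x$ and the estimate $a$ lies in a compact part of the domain of attraction of a stable equilibrium $\theta^*$. With gains $\gamma_t$, their Theorem 1 gives, in essence,

$$P_{n,x,a}\{\theta_t\to\theta^*\}\ge 1-L(1+|x|^s)\sum_{t>n}\gamma_t^2 . \tag{1.1}$$

Their assumption (B.3) requires the state equation to be a contraction throughout the region considered.

Later work has sharpened such "lock-in" bounds. Borkar (2002), Kamal (2010) and Thoppe and Borkar (2019) obtain exponential bounds for martingale noise, and Karmakar and Bhatnagar (2021) do so for a bounded Markov state. Hult, Lindhe, Nyquist and Wu (2025) prove a large deviation principle under uniform exponential moment conditions on the state. Li, Luo and Zhang (2026) treat an unbounded state, with a projection and a uniform drift condition. Andrieu, Tadić and Vihola (2015) let the drift condition deteriorate toward the edge of the parameter space. In all of the Markovian results, the state process is stable when the estimate is held fixed.

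The introductory example of HE shows how restrictive this is. Let

$$y_t=\beta y^e_{t+1}+\delta y_{t-1}+v_t,\qquad y^e_{t+1}=b_ty_t, \tag{1.2}$$

where $b_t$ is a least squares estimate. A belief $b$ makes $y_t$ an autoregression with coefficient $T(b)=\delta/(1-\beta b)$. Take $\beta=0.5$ and $\delta=-1.2$. The stationary REE has $b^*\approx-0.84$, and the E-stability equation $db/d\tau=T(b)-b$ leads to it from every $b<2$. Among these beliefs, only $b<-0.4$ gives $|T(b)|<1$. Agents who begin by regarding $y_t$ as white noise therefore make the economy explosive, and the associated differential equation is not even defined at their belief.

This paper extends (1.1) to such beliefs. Averaging fails there, because the state grows until one observation moves the estimate appreciably, however small the gain. We show that the algorithm has a deterministic limiting system all the same, provided time is measured by the accumulated size of the observations. The system follows the usual differential equation at stable beliefs, moves continuously at unit roots, and follows a difference equation during explosive episodes.

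Theorem 1 gives the probability bound on compact subsets of the domain of attraction of this system. It requires an asymptotically homogeneous update and, for starting points outside the classical domain, a ratio of successive gains close to one. It contains the conditionally linear theorem of HE. Section 3 gives two applications, one of which covers every $b<2$ in the example.

Our second result, Theorem 2, concerns explosive beliefs from which several equilibria can be reached. Under additional conditions it determines the probability of each outcome up to an error tending to zero. The probabilities can oscillate forever as the starting date increases.

The closest work that permits unstable dynamics concerns particular estimators: Goodwin, Ramadge and Caines (1981) and Guo and Chen (1991) in adaptive control, and Evans and Honkapohja (1994) and Zenner (1996) in economics. Those arguments exploit the algebra of the estimator and can give almost sure convergence where they apply. We know of no corresponding result for general algorithms.

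Several of our tools are borrowed. Averaging by occupation measures follows Kushner and Yin (2003) and Borkar (2006). Mass at infinity is recorded as in DiPerna and Majda (1987), and time is stretched as in Kurtz (1991). We use the word "burst" as in Anderson (1985). The replacement of noise near an unstable point by a random initial condition appears in Bakhtin (2011) and Barbour, Chigansky and Klebaner (2016). Oscillation in the logarithm of a small parameter is known in exit problems (Day 1996).

## 2. The Algorithm and the Main Result

We study the system

$$\theta_t=\theta_{t-1}+\gamma_tH(\theta_{t-1},X_t)+\gamma_t^2\rho_t(\theta_{t-1},X_t), \tag{2.1}$$

$$X_t=A(\theta_{t-1})X_{t-1}+B(\theta_{t-1})W_t, \tag{2.2}$$

with $\theta_t\in\mathbb R^d$ and $X_t\in\mathbb R^k$. Its law given $X_n=x$ and $\theta_n=a$ is $P_{n,x,a}$. Fix an open set $D\subset\mathbb R^d$ and numbers $p>1$, $q>0$. All coefficients are measurable, and we assume:

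**(A.1)** The gains are positive, nonrandom and nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^p<\infty$.

**(A.2)** $H$ is continuous on $D\times\mathbb R^k$, and $r^{-q}H(\theta,rx)\to H_\infty(\theta,x)$ as $r\to\infty$, uniformly on compact subsets of $D\times\mathbb R^k$.

**(A.3)** For each compact $K\subset D$ there is $C_K$ with $|\rho_t(\theta,x)|\le C_K(1+|x|^q)$ for all $\theta\in K$, $x$ and $t$.

**(B.1)** The $W_t$ are iid and $E|W_t|^{pq}<\infty$.

**(B.2)** $A$ and $B$ are continuous on $D$.

For least squares, $H$ is a quadratic polynomial in $x$, so $q=2$ and $H_\infty$ is its quadratic part.

Let $D_s$ be the set of $\theta\in D$ at which $A(\theta)$ has spectral radius less than one. For $\theta\in D_s$, equation (2.2) with $\theta$ held fixed has a unique invariant law $\pi_\theta$. Put $m(\theta)=\int|x|^q\,d\pi_\theta$. The associated differential equation is

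$$d\theta/d\tau=h(\theta),\qquad h(\theta)=\int H(\theta,x)\,\pi_\theta(dx),\qquad\theta\in D_s. \tag{2.3}$$

Our only stability assumption is local.

**(S)** Solutions of (2.3) are unique, and $\theta^*\in D_s$ is an asymptotically stable equilibrium.

Write $\mathcal D\subset D_s$ for its domain of attraction. We extend (2.3) in two steps.

*Continuous motion.* For $\theta\in D$, let $F(\theta)$ be the set of vectors

$$\int H(\theta,x)\,\pi(dx)+\int H_\infty(\theta,x)\,\nu(dx).$$

Here $\pi$ is a finite invariant measure of (2.2) with $\theta$ fixed, and $\nu$ is a finite measure on the unit sphere such that

$$\int g(A(\theta)x)\,\nu(dx)=\int g(x)\,\nu(dx) \tag{2.4}$$

for every continuous $g$ that is positively homogeneous of degree $q$. Either measure may be zero, and they are normalized by $\int(1+|x|^q)\,d\pi+\int d\nu=1$. The measure $\nu$ describes the directions of very large states.

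*Bursts.* Define

$$\Phi(\theta,\xi)=(\theta^+,A(\theta^+)\xi),\qquad\theta^+=\theta+H_\infty(\theta,\xi), \tag{2.5}$$

on the open set $\Omega=\{(\theta,\xi)\in D\times\mathbb R^k:\theta^+\in D\}$. The variable $\xi$ stands for the scaled state $\gamma_{t+1}^{1/q}X_{t+1}$. A *burst* is an orbit of $\Phi$ along which $\xi\ne0$.

For a compact set $\mathcal T\subset[0,\infty)$ containing $0$, and for $s\in\mathcal T$ with $s<\max\mathcal T$, put $s^+=\inf\{s'\in\mathcal T:s'>s\}$. If $s^+>s$ we call $(s,s^+)$ a gap.

**Definition.** A *limit path* is a continuous map $Y=(\vartheta,\xi):\mathcal T\to D\times\mathbb R^k$, on some such $\mathcal T$, with the following properties.

**(P.1)** For $s<\max\mathcal T$, we have $s^+-s=|\xi(s)|^q$ and $Y(s^+)=\Phi(Y(s))$.

**(P.2)** $\vartheta$ is Lipschitz, and $\vartheta'(s)\in F(\vartheta(s))$ for almost every $s\in\mathcal T$.

Derivatives refer to linear interpolation across gaps.

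The *extended domain of attraction* $\mathcal G$ consists of the points $y\in\Omega$ such that:

- all limit paths from $y$ lie in one compact subset of $\Omega$;
- for each neighborhood $O$ of $(\theta^*,0)$ there is $\sigma$ such that every limit path from $y$ lies in $O$ at all of its times $s\ge\sigma$.

**Lemma.** Assume A and B.

(i) $F$ is locally bounded and has a closed graph in $D\times\mathbb R^d$.

(ii) If $A(\theta)$ has no eigenvalue of modulus one, then $\nu=0$. On $D_s$ the functions $h$ and $m$ are continuous, and $F(\theta)=\{h(\theta)/(1+m(\theta))\}$.

(iii) Suppose $\ell A(\theta)=\lambda\ell$ for a complex row vector $\ell$, with $|\lambda|\ge1$ and $\ell B(\theta)W_t$ not a.s. constant. Then $\pi=0$.

(iv) Under (S), limit paths from $\mathcal D\times\{0\}$ have $\xi\equiv0$ and are time changes of solutions of (2.3). Hence $\mathcal D\times\{0\}\subset\mathcal G$.

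If the shocks excite an explosive root and there is no unit root, then $F(\theta)$ is empty and the path can move only by bursts. We can now state the main result. All proofs are in the appendices.

**Theorem 1.** Assume A, B and (S), and let $Q\subset\mathcal G$ be compact. There are $\varepsilon>0$ and $L<\infty$, independent of $\{\gamma_t\}$, such that

$$P_{n,x,a}\{\theta_t\to\theta^*\}\ge1-LJ(n),\qquad J(n)=\sum_{t>n}\gamma_t^p,$$

whenever $(a,\gamma_{n+1}^{1/q}A(a)x)$ is within $\varepsilon$ of $Q$ and

$$\gamma_t\le(1+\varepsilon)\gamma_{t+1}\quad\text{for all }t>n. \tag{2.6}$$

If $Q\subset\mathcal D\times\{0\}$, condition (2.6) can be omitted. If $E\exp(c|W_t|^q)<\infty$ for some $c>0$, then $J(n)$ can be replaced by $\sum_{t>n}\exp(-c'/\gamma_t)$ for some $c'>0$.

The first corollary has the form (1.1).

**Corollary 1.1.** Assume A, B and (S). Let $Q_0$ be compact with $Q_0\times\{0\}\subset\mathcal G$. Suppose that $\gamma_{t+1}/\gamma_t\to1$ or that $Q_0\subset\mathcal D$. Then there is $L$ such that, for all $n\ge0$, $a\in Q_0$ and $x$,

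$$P_{n,x,a}\{\theta_t\to\theta^*\}\ge1-L(1+|x|^{pq})J(n). \tag{2.7}$$

If $Q_0\subset\mathcal D$, then $L$ is independent of the gains.

**Remark.** Under assumptions A and B of HE, take $p=2$ and any $q$ larger than their growth exponents. Our assumptions then hold with $H_\infty=0$, and their Theorem 1 follows from the case $Q_0\subset\mathcal D$. The faster rates above come from standard martingale inequalities. What is new is the passage from $\mathcal D$ to $\mathcal G$.

Membership in $\mathcal G$ can be checked with a Lyapunov function. Let $\Sigma$ be any relatively closed subset of $D\times\mathbb R^k$ containing all pairs $(\theta,A(\theta)x)$.

**Corollary 1.2.** Assume A, B and (S). Let $U\in C^1(D)$, and let $V:\Sigma\to[0,\infty)$ be continuous and vanish exactly at $(\theta^*,0)$. Suppose that $\{V\le c\}$ is a compact subset of $\Omega$ on which, for some $c_1,c_2>0$:

(i) $|V(\theta,\xi)-U(\theta)|\le c_1|\xi|^q$;

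(ii) $V(\Phi(\theta,\xi))\le V(\theta,\xi)-c_2|\xi|^q$;

(iii) $U'(\theta)v<0$ for all $v\in F(\theta)$, whenever $\xi=0$ and $\theta\ne\theta^*$.

Then $\{V<c\}\subset\mathcal G$, so Theorem 1 applies to its compact subsets.

## 3. Two Linear Models

### a. A vector autoregression

Let the vector $y_t$ satisfy

$$y_t=\beta y_t^e+\delta y_{t-1}+v_t,\qquad y_t^e=b_{t-1}y_{t-1},$$

and let the matrix $b_t$ follow the stochastic gradient rule

$$b_t=b_{t-1}+\gamma_t(y_t-b_{t-1}y_{t-1})y_{t-1}' .$$

The shocks are iid with mean zero, nonsingular covariance matrix and $E|v_t|^{2p}<\infty$. The gains satisfy (A.1) and $\gamma_{t+1}/\gamma_t\to1$. The state is $X_t=(y_t,y_{t-1})$, and $q=2$. Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Proposition 1.** Suppose that $\kappa=\|\beta\|\in(0,1)$ and that the REE $b^*=(I-\beta)^{-1}\delta$ has $r=\|b^*\|<1$. Then (2.7) holds on every compact subset of the ball

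$$\|b-b^*\|_F<\kappa^{-1}\sqrt{(1-\kappa^2)(1-r^2)} .$$

If $\beta=\kappa I$ and $b^*=rI$, the largest ball of stable beliefs around $b^*$ has radius $(1-r)/\kappa$. The ratio of the two radii tends to infinity as $r\to1$. For $\kappa=0.5$ and $r=0.95$, the radius increases from $0.1$ to about $0.54$.

### b. Least squares in the scalar model

Return to (1.2), with $\gamma_t=1/t$ and

$$b_t=b_{t-1}+\gamma_tS_{t-1}^{-1}y_{t-2}(y_{t-1}-b_{t-1}y_{t-2}),\qquad S_t=S_{t-1}+\gamma_{t+1}(y_{t-1}^2-S_{t-1}).$$

Here $\theta_t=(b_t,S_t)$, $X_t=(y_{t-1},y_{t-2})$ and $q=2$. The shocks are iid with mean zero, variance $\sigma_v^2>0$ and $E|v_t|^{2p}<\infty$. Assume $\beta\delta\ne0$ and $4\beta\delta<1$, and put

$$b_\pm=\frac{1\pm\sqrt{1-4\beta\delta}}{2\beta},\qquad\mathcal B=\{b:\beta b<\min(1,\beta b_+)\}.$$

Since $T(b)-b=\beta(b-b_-)(b-b_+)/(1-\beta b)$, the half-line $\mathcal B$ is the basin of $b_-$ under the E-stability equation.

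**Proposition 2.** Suppose $|b_-|<1$. For each compact $Q_0\subset\mathcal B\times(0,\infty)$ there is $L$ such that

$$P_{n,x,a}\{b_t\to b_-\}\ge1-L(1+|x|^{2p})\,n^{1-p}$$

for all $n\ge1$, $a\in Q_0$ and $x$.

### c. The role of the deterministic model

In the scalar model a burst obeys

$$y^+=T(b)y,\qquad b^+=b+S^{-1}y(y^+-by),\qquad S^+=S+(y^+)^2. \tag{3.1}$$

This is least squares learning without shocks, a system of the kind studied by Grandmont and Laroque (1991). HE argue that deterministic dynamics are a poor guide to local stability in the stochastic model, and part (iv) of the Lemma agrees with this. At explosive beliefs, however, the state outgrows the shocks. Equation (3.1) then determines where the stochastic economy goes.

## 4. Equilibrium Selection

We now ask what happens when different bursts from one belief $a\in D$ lead to different equilibria. Fix $x$, and let $\theta^1,\dots,\theta^N$ be distinct equilibria satisfying (S), with domains $\mathcal D_1,\dots,\mathcal D_N$. We add three assumptions.

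**(C.1)** $A$ and $H_\infty$ are locally Lipschitz, and $\sup_t(1/\gamma_{t+1}-1/\gamma_t)<\infty$.

**(C.2)** $A_0=A(a)$ has spectral radius $r>1$, and its eigenvalues of modulus $r$ are semisimple.

Let $\mathcal E$ be the real invariant subspace belonging to these eigenvalues, and let $P_{\mathcal E}$ be its spectral projection. With negative powers of $A_0$ taken on $\mathcal E$, define

$$Z=P_{\mathcal E}x+\sum_{j\ge1}A_0^{-j}P_{\mathcal E}B(a)W_j .$$

**(C.3)** $Z$ has a density on $\mathcal E$.

The proof of Theorem 2 shows that

$$\Psi(z)=\lim_{l\to\infty}\Phi^l(a,A_0^{-l}z)$$

exists for small $z\in\mathcal E$, and that $\Psi(A_0z)=\Phi(\Psi(z))$. Each $z\in\mathcal E\setminus\{0\}$ therefore labels an orbit of $\Phi$, which passes through $\Psi(A_0^jz)$ for all sufficiently negative $j$. Let $G_i$ be the set of $z$ whose orbit is defined for all future steps and converges to a point of $\mathcal D_i\times\{0\}$. Clearly $A_0G_i=G_i$.

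**Theorem 2.** Assume A, B and C, and (S) for each $\theta^i$. The sets $G_i$ are open, and as $n\to\infty$,

$$P_{n,x,a}\{\theta_t\to\theta^i\}\ge P\{\gamma_n^{1/q}Z\in G_i\}-o(1).$$

If $G_1\cup\dots\cup G_N$ has full Lebesgue measure in $\mathcal E$, then for each $i$,

$$P_{n,x,a}\{\theta_t\to\theta^i\}=P\{\gamma_n^{1/q}Z\in G_i\}+o(1). \tag{4.1}$$

Thus the shocks matter asymptotically only through $Z$. A smaller gain delays the burst without reducing its size.

**Corollary 2.1.** Under the conditions for (4.1), suppose that $\mathcal E$ is one-dimensional and that $Z$ is Gaussian with mean zero. Then $P_{n,x,a}\{\theta_t\to\theta^i\}$ either converges to one of $0$, $1/2$ and $1$, or has no limit as $n\to\infty$.

## 5. An Example of Oscillating Selection

Let $\theta_t$ and $X_t$ be scalars, with $\gamma_t=1/t$, $\rho_t=0$, $B=1$ and standard normal shocks. Fix $\lambda>4$. Let $A$ be smooth, equal to $\lambda$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

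$$H(\theta,x)=x^2-1+(3-\theta)(\theta-\lambda)(\theta-\lambda^2).$$

For $\theta\ge2$, the function $h$ is the cubic in this formula. The equilibria $3$ and $\lambda^2$ are therefore stable, and their domains contain $(2,\lambda)$ and $(\lambda,\infty)$ respectively.

**Proposition 3.** For every $\eta>0$, if $\lambda$ is large enough then

$$\liminf_{n\to\infty}P_{n,0,0}\{\theta_t\to3\}\le\eta,\qquad\limsup_{n\to\infty}P_{n,0,0}\{\theta_t\to3\}\ge1-\eta .$$

The same belief and state thus make convergence to $3$ nearly certain at some arbitrarily late starting dates and very unlikely at others.

## 6. Conclusions

For asymptotically homogeneous updates and slowly decreasing gains, convergence bounds extend beyond the region of stable dynamics. They hold on the domain of attraction of a deterministic system that combines the associated differential equation, motion at unit roots, and bursts.

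Some limits remain. The equilibrium itself must be stationary, and we do not treat the nonlinear Markov dynamics in the appendix of HE. Membership in $\mathcal G$ is sufficient for the bound. Theorem 2 and Proposition 3 show that bursts cannot be ignored, but we have not proved that membership is necessary in general.

## Appendix 1: Limits of Trajectories

Assumptions A and B are in force. The letter $C$ denotes a finite constant that may change from line to line. For a trajectory started at date $n$, put

$$\xi_t=\gamma_{t+1}^{1/q}X_{t+1},\qquad Y_t=(\theta_t,\xi_t),\qquad s_n=0,\qquad s_{t+1}=s_t+\gamma_{t+1}+|\xi_t|^q .$$

**Test functions.** Use $x\mapsto x/(1+|x|)$ to compactify $\mathbb R^k$ to a closed ball $\bar{\mathbb R}^k$. Let $\mathcal C$ be the space of continuous $f$ for which $\hat f=f/(1+|x|^q)$ extends continuously to $\bar{\mathbb R}^k$, with norm $\sup|\hat f|$. Let $f_\infty$ be the $q$-homogeneous function that agrees on the unit sphere with the boundary values of $\hat f$. By (A.2), $\hat H$ is continuous on $D\times\bar{\mathbb R}^k$.

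For $f\in\mathcal C$ and $\eta>0$ there is $C_\eta$ such that

$$|f(x+y)-f(x)|\le\eta(1+|x|^q)+C_\eta|y|^q . \tag{a1}$$

This follows from uniform continuity of $\hat f$ when $|y|/(1+|x|)$ is small, and from boundedness of $\hat f$ otherwise.

Put $\Pi_\theta f(x)=Ef(A(\theta)x+B(\theta)W_1)$. By dominated convergence, $\widehat{\Pi_\theta f}$ is continuous on $D\times\bar{\mathbb R}^k$, and $(\Pi_\theta f)_\infty=f_\infty\circ A(\theta)$. Let $\mathcal M(\theta)$ be the set of probability measures $\mu$ on $\bar{\mathbb R}^k$ satisfying

$$\int\widehat{\Pi_\theta f}\,d\mu=\int\hat f\,d\mu\quad\text{for all }f\in\mathcal C. \tag{a2}$$

Write $\mu$ as $(1+|x|^q)\pi(dx)$ on $\mathbb R^k$ plus a measure $\nu$ on the boundary sphere. Taking bounded $f$ in (a2) shows that $\pi$ is invariant. The terms in $\pi$ then cancel for every $f\in\mathcal C$, leaving (2.4). Conversely, invariance and (2.4) imply (a2). Hence

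$$F(\theta)=\Big\{\int\hat H(\theta,\cdot)\,d\mu:\mu\in\mathcal M(\theta)\Big\}. \tag{a3}$$

The first lemma shows that a burst cannot begin at a stable belief.

**Lemma A.1.** Let $(\vartheta,\xi):\mathcal T\to D\times\mathbb R^k$ be continuous, with $\xi(0)=0$. Suppose that for $s<\max\mathcal T$,

$$s^+-s=|\xi(s)|^q,\qquad\xi(s^+)=c(s)A(\vartheta(s^+))\xi(s),\qquad0\le c(s)\le1 .$$

If $\xi(s)\ne0$, then $s$ is the right end of a gap, and $\vartheta(s_*)\notin D_s$ for some $s_*<s$.

*Proof.* If points $u\in\mathcal T$ increased to $s$, we would have $|\xi(u)|^q\le s-u\to0$, and so $\xi(s)=0$. Thus $s$ ends a gap. At the left end of that gap $\xi$ is again nonzero.

Since $\xi(0)=0$, repeating this gives an infinite sequence of predecessors, decreasing to some $s_*$, along which $\xi\to0$. Suppose $\vartheta(s_*)\in D_s$. Then in some norm $A(\theta)$ is a contraction for all $\theta$ near $\vartheta(s_*)$. The nonzero norms of $\xi$ are therefore eventually nondecreasing as we move backward, which is a contradiction. ∎

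**Regular trajectories.** Choose a countable dense subset $\mathcal C_0$ of the nonnegative functions in $\mathcal C$. Choose increasing compact sets $K_R\subset D$ whose interiors cover $D$. Put $d_t^1=|W_t|^q-E|W_1|^q$. Let $d^2,d^3,\dots$ enumerate the sequences

$$1\{|X_{t-1}|>R\}\,d_t^1\qquad\text{and}\qquad1\{|X_{t-1}|\le R,\ \theta_{t-1}\in K_R\}\big(f(X_t)-\Pi_{\theta_{t-1}}f(X_{t-1})\big),$$

for $R\in\mathbb N$ and $f\in\mathcal C_0$. Each is a martingale difference sequence with $|d_t^j|\le C_j(1+|W_t|^q)$.

Call a trajectory *$i$-regular after $n$* if $\gamma_{n+1}\le1/i$ and

$$\Big|\sum_{t=u+1}^{u'}\gamma_td_t^j\Big|\le\frac1i\quad\text{whenever }j\le i,\quad n\le u<u',\quad\sum_{t=u+1}^{u'}\gamma_t\le1 .$$

This property persists if $n$ is increased or $i$ is decreased. It implies $\gamma_t|W_t|^q\le C/i$ for $t>n$.

**Lemma A.2.** The probability that a trajectory is not $i$-regular after $n$ is at most $L_i\sum_{t>n}\gamma_t^p$. If $E\exp(c|W_1|^q)<\infty$ for some $c>0$, it is at most $L_i\sum_{t>n}\exp(-c_i/\gamma_t)$. The constants do not depend on the gains or the initial conditions.

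*Proof.* By enlarging $L_i$ we may assume $\gamma_{n+1}\le1/i$. Divide the dates after $n$ into consecutive windows whose total gain lies in $[1,2]$. An interval of total gain at most one meets at most three windows. It therefore suffices, for each $j\le i$, to bound by $1/(6i)$ all partial sums beginning at the start of a window.

Put $V_t=C_j(1+|W_t|^q)$ and $\tilde d_t=d_t^j\,1\{\gamma_tV_t\le1\}$. The probability that $\tilde d_t\ne d_t^j$ for some $t>n$ is at most $J(n)EV_1^p$. The sum of the absolute conditional means of the $\gamma_t\tilde d_t$ has the same bound. We may assume this bound is below $1/(12i)$, since otherwise the claim is trivial.

For a martingale $M$ starting at zero with increments $\Delta_t$, Burkholder (1973) gives

$$E\max|M|^{2p}\le C_p\Big[E\Big(\sum E_{t-1}\Delta_t^2\Big)^p+\sum E|\Delta_t|^{2p}\Big].$$

Apply this to the centered variables $\gamma_t\tilde d_t$ in one window. The right side is at most

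$$C\Big(\sum\gamma_t^{\min(p,2)}\Big)^p+C\sum\gamma_t^p\le C\sum\gamma_t^p,$$

by Hölder's inequality and $\sum\gamma_t\le2$. Markov's inequality and summation over windows prove the first claim.

Under the exponential moment condition, $E_{t-1}\exp(\lambda d_t^j)\le\exp(C\lambda^2)$ for small $|\lambda|$. Let $\gamma$ be the first gain in a window. The maximal inequality for the exponential supermartingale with parameter $\pm\eta/\gamma$ bounds the failure probability in that window by $2\exp\{(2C\eta^2-\eta/(6i))/\gamma\}$. Choose $\eta$ small and sum over windows. ∎

Consequently, almost surely, for every $i$ the trajectory is $i$-regular after some date. The next lemma is deterministic.

**Lemma A.3.** Let $\Lambda\subset\Omega$ be compact. For each $i$ take a finite segment of a trajectory that is $i$-regular after its initial date. The gain sequences may differ with $i$. Suppose that the terminal values of $s_t$ are bounded, that the initial points lie in $\Lambda$, and that $Y_t\in\Lambda$ except possibly at the terminal date. Assume one of the following:

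(a) $\gamma_{t+1}/\gamma_t\to1$ as $i\to\infty$, uniformly after the initial date;

(b) $\Lambda\subset D_s\times\mathbb R^k$, and the initial values of $\xi_t$ tend to zero.

Then a subsequence of the sets $\{(s_t,Y_t)\}$ converges in the Hausdorff metric to the graph of a limit path.

*Proof.* By (A.2), (A.3) and regularity, uniformly along the segments,

$$\theta_{t+1}=\theta_t+H_\infty(Y_t)+o(1),\qquad\xi_{t+1}=c_tA(\theta_{t+1})\xi_t+o(1), \tag{a4}$$

where $c_t=(\gamma_{t+2}/\gamma_{t+1})^{1/q}\le1$. For large $i$ all the $\theta_t$ therefore lie in one compact $K\subset D$. Moreover $|\theta_{t+1}-\theta_t|\le C(s_{t+1}-s_t)$. The sets are uniformly bounded, so we may pass to a Hausdorff limit. Let $\mathcal T$ be its projection on the time axis.

*Step 1: the limit is a graph.* Suppose $u<u'$ are dates, depending on $i$, with $s_{u'}-s_u\to0$. Then $\theta_{u'}-\theta_u\to0$, $\xi_u\to0$ and $\xi_{u'-1}\to0$. By (a4), $\xi_{u'}\to0$ as well.

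Hence the limit has exactly one point $Y(s)=(\vartheta(s),\xi(s))$ over each $s\in\mathcal T$. The graph is compact, so $Y$ is continuous. Also $\vartheta$ is Lipschitz, and $s_u\to s$ implies $Y_u\to Y(s)$.

*Step 2: property (P.1).* Let $s<\max\mathcal T$. If $\xi(s)\ne0$ and $s_u\to s$, then $(s_u,s_{u+1})$ converges to a gap of length $|\xi(s)|^q$. Conversely, a gap $(s,s^+)$ is the limit of the intervals $(s_u,s_{u+1})$ that contain its midpoint, so its length is $|\xi(s)|^q$.

Passing to the limit in (a4) gives (P.1), apart from a factor $c(s)\in[0,1]$ in the equation for $\xi$. In case (a) this factor is one. In case (b), Lemma A.1 gives $\xi\equiv0$, so (P.1) holds again.

*Step 3: the noise is negligible.* Fix $f\in\mathcal C_0$ and put $e_t=f(X_{t+1})-\Pi_{\theta_t}f(X_t)$. We claim that for dates $u<u'$ with $s_{u'}-s_u\le1$,

$$\sum_{t=u+1}^{u'}\gamma_{t+1}e_t\to0 . \tag{a5}$$

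Take $R$ with $K\subset K_R$. The terms with $|X_t|\le R$ sum to $o(1)$ by regularity. For the remaining terms, (a1) gives

$$|e_t|\le C\eta(1+|X_t|^q)+C_\eta'\big(|W_{t+1}|^q+E|W_1|^q\big).$$

We have $\sum\gamma_t(1+|X_t|^q)=s_{u'}-s_u\le1$, and hence $\sum\gamma_{t+1}1\{|X_t|>R\}\le R^{-q}$. By regularity, the remaining terms therefore contribute at most $C\eta+C_\eta''R^{-q}+o(1)$. Letting $i\to\infty$, then $R\to\infty$, then $\eta\to0$ proves (a5).

*Step 4: property (P.2).* Almost every $s\in\mathcal T$ is a density point of $\mathcal T$ at which $\vartheta$ is differentiable. Fix such a point, and note that $\xi(s)=0$. Only countably many points have $\xi\ne0$, so there are $s'\downarrow s$ in $\mathcal T$ with $\xi(s')=0$.

Fix one such $s'<s+1$, and choose dates with $s_u\to s$ and $s_{u'}\to s'$. Define the probability measure

$$\mu_i=\frac1{s_{u'}-s_u}\sum_{t=u+1}^{u'}\gamma_t(1+|X_t|^q)\,\delta_{X_t}.$$

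By (2.1) and (A.3),

$$\theta_{u'}-\theta_u=\sum_{t=u+1}^{u'}\gamma_tH(\theta_{t-1},X_t)+o(1).$$

Both $\gamma_{u+1}f(X_{u+1})$ and $\gamma_{u'+1}f(X_{u'+1})$ tend to zero, because $\xi(s)=\xi(s')=0$. Shifting the index in (a5) therefore gives

$$\sum_{t=u+1}^{u'}\gamma_{t+1}\Pi_{\theta_t}f(X_t)=\sum_{t=u+1}^{u'}\gamma_tf(X_t)+o(1). \tag{a6}$$

Replacing $\gamma_{t+1}$ by $\gamma_t$ changes the left side by $o(1)$ in case (a). In case (b) it can only increase the left side, since $f\ge0$.

All estimates in these sums are within $C(s'-s)+o(1)$ of $\theta=\vartheta(s)$. Divide by $s_{u'}-s_u$ and take subsequential weak limits on $\bar{\mathbb R}^k$, first as $i\to\infty$ and then as $s'\downarrow s$. Joint continuity gives a probability measure $\mu$ with $\vartheta'(s)=\int\hat H(\theta,\cdot)\,d\mu$.

In case (a), $\mu$ satisfies (a2) for $f\in\mathcal C_0$, and hence for all $f\in\mathcal C$ by density and linearity.

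In case (b), we obtain $\int\hat f\,d\mu\le\int\widehat{\Pi_\theta f}\,d\mu$ for all nonnegative $f\in\mathcal C$. Iterate this inequality. Since $\theta\in D_s$, dominated convergence yields

$$\int f\,d\pi+\int f_\infty\,d\nu\le\pi(\mathbb R^k)\int f\,d\pi_\theta .$$

Taking bounded $f$ gives $\pi\le\pi(\mathbb R^k)\pi_\theta$. The two measures have the same mass, so they are equal. Taking $f=|x|^q$ then gives $\nu=0$.

In both cases $\mu\in\mathcal M(\theta)$, and (a3) proves (P.2). ∎

**Proposition A.1.** Assume (S), and let $Q\subset\mathcal G$ be compact. There is $i$, independent of the gains, with the following property. Suppose $\gamma_t\le(1+1/i)\gamma_{t+1}$ for $t>n$. Then $\theta_t\to\theta^*$ almost surely on the event that the trajectory is $i$-regular after $n$ and some $Y_t$, $t\ge n$, is within $1/i$ of $Q$. If $Q\subset\mathcal D\times\{0\}$, the condition on successive gains is unnecessary.

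*Proof. Step 1: arrival.* Let $O$ be an open neighborhood of $(\theta^*,0)$. We claim that for large $i$ every such trajectory visits $O$, at or after the date when it is near $Q$.

If not, there are counterexamples with $i\to\infty$. Restart them at those dates, and pass to a subsequence whose initial points converge to some $y\in Q$. Choose a compact $\Lambda\subset\Omega$ whose interior contains all limit paths from $y$. Choose $\sigma$ so that those paths lie in $O$ for $s\ge\sigma$.

Stop each trajectory when $Y_t\notin\Lambda$ or $s_t\ge\sigma$. This happens at a finite date because $\sum\gamma_t=\infty$. Lemma A.3(a) gives a limit path from $y$. Its endpoint is interior to $\Lambda$, so for large $i$ the trajectories stop because $s_t\ge\sigma$. The limiting endpoint then lies in $O$, which is a contradiction.

If $Q\subset\mathcal D\times\{0\}$, part (iv) of the Lemma allows us to take $\Lambda\subset D_s\times\mathbb R^k$ and to use Lemma A.3(b) instead.

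*Step 2: confinement.* Let $N_\delta$ be the closed ball of radius $\delta$ around $\theta^*$. Choose $\delta_0$ and a norm such that $N_{\delta_0}\subset\mathcal D$ and $\|A(\theta)\|\le r_0<1$ on $N_{\delta_0}$. While the estimates remain in this ball,

$$\|\xi_{t+1}\|\le r_0\|\xi_t\|+C\gamma_{t+2}^{1/q}|W_{t+2}| . \tag{a7}$$

Fix $\delta\le\delta_0$. By (S) and part (iv) of the Lemma, there are $\delta'>0$ and $\sigma>0$ such that limit paths from $N_{\delta'}\times\{0\}$ have $\vartheta\in N_{\delta/2}$ throughout, and $\vartheta\in N_{\delta'/2}$ for $s\ge\sigma$.

Repeat the argument of Step 1, using case (b) with $\Lambda$ equal to $N_\delta$ times a small closed ball. It gives $j$ with the following property. On any $j$-regular trajectory starting with $\theta\in N_{\delta'}$ and $\|\xi\|\le1/j$, the estimate is in $N_{\delta'}$ at a later date and has not left $N_\delta$ in between.

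By (a7), for some $j(\delta)\ge j$ the bound $\|\xi\|\le1/j$ is preserved during this excursion on $j(\delta)$-regular trajectories. The argument can then be repeated indefinitely. Thus $(\theta^*,0)$ has a neighborhood $O_\delta$ from which every $j(\delta)$-regular trajectory keeps $\theta_t$ in $N_\delta$ forever.

*Step 3: convergence.* Take $i\ge j(\delta_0)$ large enough for Step 1 with $O=O_{\delta_0}$. Then $\theta_t$ eventually remains in $N_{\delta_0}$. Almost surely the trajectory is eventually $j$-regular for every $j$, so (a7) gives $\xi_t\to0$.

Apply Step 1 to $N_{\delta_0}\times\{0\}$. It shows that the trajectory visits every $O_\delta$ at arbitrarily late dates. By Step 2, $\theta_t$ eventually remains in every $N_\delta$. ∎

## Appendix 2: Proofs of the Results in the Text

**Proof of the Lemma.** (i) By (a2) and joint continuity, $\mathcal M$ has a closed graph. Its values lie in the compact space of probability measures on $\bar{\mathbb R}^k$. Now use (a3).

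(ii) Let $P_s$ and $P_u$ be the stable and unstable spectral projections of $A(\theta)$. Choose norms in which $A(\theta)$ strictly contracts the first subspace and strictly expands the second. Applying (2.4) to $\|P_sx\|^q$ and $\|P_ux\|^q$ shows that both vanish $\nu$-a.e. If there is no unit root, this forces $\nu=0$.

On $D_s$ the measure $\pi$ is a multiple of $\pi_\theta$, and the normalization gives the formula for $F$. There $\mathcal M$ is single-valued, hence continuous. So $1/(1+m)=\int\hat1\,d\mu$ is continuous, and so is $h$.

(iii) Suppose an invariant probability exists. Then there is a complex random variable $U$ with the same law as $\lambda U+e$, where $e=\ell B(\theta)W_1$ is independent of $U$. Put $R(U)=E\exp(-|U-U'|^2)$, with $U'$ an independent copy. Clearly $R(\lambda U)\le R(U)$.

Also, $R(U)$ is the integral of the squared modulus of the characteristic function of $U$ against a Gaussian density. Since $e$ is not constant, its characteristic function has modulus below one on open sets arbitrarily near zero. Near zero the characteristic function of $\lambda U$ does not vanish. Hence $R(\lambda U+e)<R(\lambda U)\le R(U)$, which is a contradiction.

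(iv) Let $s_1$ be the first time at which $\vartheta\notin D_s$, or $\max\mathcal T$ if there is none. By Lemma A.1, $\xi=0$ up to $s_1$, so $[0,s_1]\subset\mathcal T$. By (ii), on $[0,s_1)$ the path solves (2.3) in the time $d\tau=ds/(1+m)$.

That solution stays in a compact subset of $\mathcal D$, so the path never leaves $D_s$. Since $m$ is bounded on this subset, $\tau\ge cs$ for some $c>0$. The attraction property follows. ∎

**Proof of Theorem 1.** Take $i$ from Proposition A.1. Choose $\varepsilon\le1/(2i)$ so that the closed $\varepsilon$-neighborhood of $Q$ lies in $\Omega$. On an $i'$-regular trajectory,

$$|\xi_n-\gamma_{n+1}^{1/q}A(a)x|\le C(i')^{-1/q}.$$

For a sufficiently large $i'\ge i$, the point $Y_n$ is therefore within $1/i$ of $Q$. Apply Proposition A.1, and then Lemma A.2 with $i'$. ∎

**Proof of Corollary 1.1.** Apply Theorem 1 to $Q_0\times\{0\}$. If $\gamma_{n+1}^{1/q}|A(a)x|>\varepsilon$, then $|x|^{pq}J(n)$ is bounded away from zero, and (2.7) is trivial for large $L$. If $\gamma_{t+1}/\gamma_t\to1$, condition (2.6) fails for only finitely many $n$. These are covered by enlarging $L$. ∎

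**Proof of Corollary 1.2.** Consider a limit path starting in $\{V<c\}$. As in Lemma A.1, each later point either has $\xi=0$ or is the image of a predecessor under $\Phi$. The path therefore lies in $\Sigma$.

Stop it at the first time when $V\ge c$, if there is one. By (ii) this time cannot end a gap, so by continuity the stopped path lies in $\{V\le c\}$. For times $s<s'$ on it,

$$|\xi(s)|^q\le s'-s,\qquad|\xi(s')|^q\le C(s'-s).$$

By (i), $V(Y(s))$ is therefore Lipschitz. Its interpolation has slope at most $-c_2$ on gaps. Since $V=U$ off a countable subset of $\mathcal T$, its derivative is $U'\vartheta'\le0$ almost everywhere on $\mathcal T$. Here we use (iii) and $F(\theta^*)=\{0\}$.

Thus $V$ is nonincreasing and never reaches $c$. By compactness and part (i) of the Lemma, its slope is at most some $-c(\eta)<0$ while $V\ge\eta$. Hence $V\le\eta$ after time $c/c(\eta)$, on every limit path. ∎

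**Proof of Proposition 1.** Put $e=b-b^*$ and $T(b)=\beta b+\delta=b^*+\beta e$. For $x=(x_1,x_2)$ we have

$$A(b)x=(T(b)x_1,x_1),\qquad H=H_\infty=(x_1-bx_2)x_2' .$$

We first check condition (iii) of Corollary 1.2 for $U$ proportional to $\|e\|_F^2$. By invariance and (2.4), each $v\in F(b)$ has the form $v=-(I-\beta)e\int x_1x_1'\,d(\pi+\nu)$. Hence

$$\operatorname{tr}(e'v)\le-(1-\kappa)\int|ex_1|^2\,d(\pi+\nu).$$

Let $e\ne0$. If $\pi\ne0$, the integral is positive, because the shocks have nonsingular covariance. Suppose instead that $\pi=0$ and the integral vanishes. Then $T(b)x_1=b^*x_1$ holds $\nu$-a.e., and (2.4) gives

$$\int|x_2|^2d\nu=\int|x_1|^2d\nu\le r^2\int|x_1|^2d\nu .$$

This forces $\nu=0$, contrary to the normalization. So (iii) holds. Since $h$ is smooth on $D_s$, this also proves (S).

Now let $\Sigma$ consist of the pairs $(b,\xi)$ with $\xi=(T(b)y,y)$, and put $u=ey$. The map $\Phi$ acts by

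$$e^+=e-(I-\beta)uy',\qquad y^+=b^*y+\beta u .$$

For $|y|\le1$,

$$\|e^+\|_F^2\le\|e\|_F^2-2u'(I-\beta)u+|(I-\beta)u|^2\le\|e\|_F^2-(1-\kappa^2)|u|^2 .$$

For $\bar r\in(r,1)$, the Cauchy–Schwarz inequality gives

$$|y^+|^2\le(r/\bar r)^2|y|^2+\kappa^2|u|^2/(1-\bar r^2).$$

Hence Corollary 1.2 applies with $c=1$ and

$$U=\frac{\kappa^2\|e\|_F^2}{(1-\kappa^2)(1-\bar r^2)},\qquad V=U+|y|^2 .$$

Let $\bar r\downarrow r$ and use Corollary 1.1. ∎

**Proof of Proposition 2.** Take $D=\mathcal B\times(0,\infty)$. Assumptions A and B hold with

$$A(\theta)x=(T(b)x_1,x_1),\qquad H=\big(S^{-1}x_2(x_1-bx_2),\ x_1^2-S\big),$$

the difference $\gamma_{t+1}-\gamma_t$ being placed in $\rho_t$. Where $|T(b)|<1$, equation (2.3) reads

$$\dot b=S^{-1}M(b)(T(b)-b),\qquad\dot S=M(b)-S,\qquad M(b)=\frac{\sigma_v^2}{(1-\beta b)^2-\delta^2}.$$

Thus (S) holds at $(b_-,M(b_-))$. Moreover $I_0\times(0,\infty)\subset\mathcal D$, where $I_0$ is a compact interval around $b_-$ on which $|T|\le r_0<1$. By Corollary 1.1 it suffices to show that every point $((b_0,S_0),0)$ with $(b_0,S_0)\in D$ belongs to $\mathcal G$.

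*A measure of distance from $b_-$.* We have $T(\mathcal B)\subset\mathcal B$. Indeed, if $\beta\delta<0$ then $\beta T(b)<0$, and if $\beta\delta>0$ then $\beta T(b)<\beta T(b_+)=\beta b_+<1$.

The function $\zeta(b)=(b-b_-)/(b_+-b)$ is smooth on $\mathcal B$, with nonzero derivative. It satisfies

$$\zeta(T(b))=\mu\zeta(b),\qquad\mu=b_-/b_+\in(-1,1).$$

Choose a nonzero $\zeta_1\in\zeta(\mathcal B)$ with $\zeta(b_0)$ between $0$ and $\zeta_1$. Choose $\mu'$ slightly larger than $\max(0,-\mu)$. The interval with endpoints $\zeta_1$ and $-\mu'\zeta_1$ equals $\zeta(I)$ for a compact interval $I\subset\mathcal B$, and multiplication by $\mu$ maps it into its interior.

Put $G(b)=\inf\{c>0:\zeta(b)\in c\,\zeta(I)\}$. As a function of $\zeta$, $G$ is convex and positively homogeneous. Also $G(T(b))\le\bar\mu G(b)$ for some $\bar\mu<1$.

*Motion along a limit path.* Across a gap, $\xi=(T(b)y,y)$ and (3.1) holds. The preceding step added $y^2$ to $S$, so $w=y^2/S<1$. Thus

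$$b^+=b+w(T(b)-b),$$

and the gap has length $(1+T(b)^2)y^2$.

Almost everywhere on $\mathcal T$, invariance and (2.4) give

$$b'=\omega S^{-1}(T(b)-b),\qquad S'=\omega-S\pi(\mathbb R^2),\qquad\omega=\int x_1^2\,d(\pi+\nu),$$

where $\pi(\mathbb R^2)+2\omega=1$ and $\omega\ge\pi(\mathbb R^2)\sigma_v^2/(1-\beta b)^2$.

In both cases $b$ moves toward $T(b)$. Hence $G$ is nonincreasing and $b$ stays in $I$. It follows that, for some $c>0$ independent of the path,

$$\omega\ge c,\qquad\min(S_0,c)\le S(s)\le S_0+s .$$

*Attraction.* On $I$ the map $\zeta$ is bi-Lipschitz. Across a gap we therefore have $\zeta^+=(1-w')\zeta+w'\mu\zeta$ with $cw\le w'\le1$, and so $G^+\le(1-(1-\bar\mu)w')G$. Together with the formula for $b'$, this shows that the interpolation of $G$ satisfies

$$G'\le-cG/(S_0+s)\quad\text{a.e.}$$

So $b\in I_0$ after a time $\sigma_0$ that does not depend on the path.

Gaps have length at most $CS$. Hence the first time of $\mathcal T$ at or after $\sigma_0$ is uniformly bounded, and so is the value of $y$ at that time. From then on, $|y|$ is multiplied by at most $r_0$ at each step of any burst in progress.

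Every sufficiently long path thus reaches $\xi=0$ by a uniformly bounded time, with $(b,S)$ in a fixed compact subset of $\mathcal D$. Until then $\xi$ is bounded, and both $\theta$ and $\theta^+$ lie in a fixed compact subset of $D$. Part (iv) of the Lemma, with uniform attraction of compact subsets of $\mathcal D$, completes the proof. ∎

**Proof of Theorem 2.** By (C.2) we can choose a norm in which $A_0/r$ has norm one and is an isometry on $\mathcal E$. Also $r^{-j}A_0^j(I-P_{\mathcal E})\to0$.

*Step 1: construction of $\Psi$.* Fix a small $\epsilon>0$. For $j\le0$ put $\eta_j=\epsilon r^j$ and $\omega_j=\eta_j^{q/2}$. At index $j$ use the coordinates

$$v=(\theta-a)/\omega_j,\qquad u=\xi/\eta_j,$$

with norm $|v|+|u|$. As a map from index $j$ to index $j+1$, $\Phi$ becomes

$$v^+=r^{-q/2}\big(v+\omega_jH_\infty(a+\omega_jv,u)\big),\qquad u^+=r^{-1}A(a+\omega_{j+1}v^+)\,u .$$

On the ball of radius $3$, this is a linear map of norm one plus a map whose size and Lipschitz constant are $O(\omega_j)$. We have $\sum_{j\le0}\omega_j=O(\epsilon^{q/2})$. For small $\epsilon$, therefore, orbits from the ball of radius $2$ stay in the ball of radius $3$ up to index $0$, and the composed maps are $2$-Lipschitz.

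For $z\in\mathcal E$ with $|z|\le\epsilon$, the points $(0,A_0^jz/\eta_j)$ satisfy the recursion with errors $O(\omega_j)$. Hence the sequence defining $\Psi(z)$ is uniformly Cauchy. Its limit is continuous and satisfies $\Psi(z)=\Phi(\Psi(A_0^{-1}z))$. We also obtain:

(∗) If a point at index $-l$ is within $\delta\le1$ of $(0,A_0^{-l}z/\eta_{-l})$, then its image at index $0$ is within $2\delta+O(\omega_{-l})$ of $\Psi(z)$, in these coordinates.

Near a point of $\mathcal D_i\times\{0\}$, iteration of $\Phi$ contracts $\xi$ geometrically and moves $\theta$ by a total of $O(|\xi|^q)$. So $G_i$ is open.

For $z\in G_i$ with $|z|\le\epsilon$, a limit path from $\Psi(z)$ must follow the burst, which has finite duration. It then follows (2.3). Hence $\Psi(z)$ lies in the extended domain of attraction of $\theta^i$.

*Step 2: the trajectory approaches a burst.* Realize the processes for all $n$ on one probability space, using $W_j$ as the shock at date $n+j$. Almost surely $Z\ne0$ and $\sum r^{-j}|W_j|<\infty$. Fix such an outcome. Define the integer $j_n$ by

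$$z_n=\gamma_n^{1/q}A_0^{j_n}Z\in\mathcal A:=\{z\in\mathcal E:\epsilon/r<|z|\le\epsilon\}.$$

We claim that

$$Y_{n+j_n-1}-\Psi(z_n)\to0 . \tag{a8}$$

In this step, constants may depend on the outcome but not on $n$ or $l$. Let $K\subset D$ be a closed ball around $a$, and put

$$M=2\Big(1+|x|+\sup_K|B|\sum_jr^{-j}|W_j|\Big),\qquad j'=j_n-l,\qquad\eta=\eta_{-l}.$$

As long as the estimates stay in $K$ and $|X_{n+j}|\le Mr^j$, equation (2.1) gives $|\theta_{n+j}-a|\le C\gamma_nr^{qj}$. The sum of these bounds over $j\le j'$ is at most $C\eta^q$.

For large $l$ this keeps the estimates in $K$. Since $A$ is Lipschitz, it also bounds by $2$ all products of the factors $|A(\theta_{n+j})|/r$. By induction, both bounds hold up to $j'$. Variation of constants now gives

$$r^{-j'}X_{n+j'}=r^{-j'}\Big(A_0^{j'}x+\sum_{j=1}^{j'}A_0^{j'-j}B(\theta_{n+j-1})W_j\Big)+O(\eta^q).$$

For fixed $j$, $\theta_{n+j}\to a$ as $n\to\infty$. By dominated convergence, the first term on the right is $r^{-j'}A_0^{j'}Z+o(1)$. Since $j_n=O(\log(1/\gamma_n))$, condition (C.1) gives $\gamma_{n+j_n}/\gamma_n\to1$.

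Thus, in the coordinates of index $-l$, the point $Y_{n+j'-1}$ is within $O(\eta^{q/2})+o(1)$ of $(0,A_0^{-l}z_n/\eta)$. During the next $l$ steps the trajectory follows $\Phi$ up to $o(1)$, as in (a4). This uses $\gamma_n^{1/q}=O(r^{-j_n})$ and $r^{-j}W_j\to0$. Apply (∗), let $n\to\infty$, and then let $l\to\infty$. This proves (a8).

*Step 3: probabilities.* Write $\gamma_n^{1/q}=c_nr^{-k_n}$ with $k_n$ an integer and $1\le c_n<r$. Then

$$z_n=c_n(A_0/r)^{k_n}A_0^{j_n-k_n}Z .$$

The integers $j_n-k_n$ are tight, $A_0/r$ preserves volume on $\mathcal E$, and $Z$ has a density. Hence $P\{z_n\in N\}$ is small, uniformly in $n$, for every Borel set $N\subset\mathcal A$ of small Lebesgue measure.

Given $\delta>0$, choose a compact $G^0\subset G_i\cap\mathcal A$ with $P\{z_n\in G_i\setminus G^0\}\le\delta$ for all $n$. Apply Proposition A.1 to $Q=\Psi(G^0)$. By (a8) and Lemma A.2,

$$P_{n,x,a}\{\theta_t\to\theta^i\}\ge P\{z_n\in G_i\}-\delta-o(1).$$

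Since $A_0G_i=G_i$, the probability on the right equals $P\{\gamma_n^{1/q}Z\in G_i\}$. This proves the inequality. If the $G_i$ together have full measure, these probabilities sum to one. The convergence events are disjoint, so (4.1) follows. ∎

**Proof of Corollary 2.1.** Identify $\mathcal E$ with $\mathbb R$. The function $g(u)=\frac12\big(1_{G_i}(e^u)+1_{G_i}(-e^u)\big)$ has period $\log r$. By the symmetry of $Z$,

$$\varphi(u):=P\{e^uZ\in G_i\}=Eg(u+\log|Z|).$$

The function $\varphi$ is continuous and periodic. Its Fourier coefficient at frequency $\omega$ is that of $g$ multiplied by $E|Z|^{\mathrm i\omega}$. This factor is a nonzero multiple of $\Gamma((1+\mathrm i\omega)/2)$, which never vanishes. Hence $\varphi$ is constant only if $g$ is a.e. constant, and the constant is then $0$, $1/2$ or $1$.

The sequence $q^{-1}\log\gamma_n$ tends to $-\infty$ with increments tending to zero. By (4.1), every value of $\varphi$ is therefore a limit point of the probabilities. ∎

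**Proof of Proposition 3.** Here $q=2$, $H_\infty=x^2$, and $\Psi(z)=(z^2/(\lambda^2-1),z)$ for small $z$. Along the burst, $\theta$ is multiplied by $\lambda^2$ at each step until it takes a value $\theta^0\in(1,\lambda^2]$. If $\theta^0>2$, the burst ends there.

We have $Z=(\lambda^2-1)^{-1/2}N$ with $N$ standard normal. For $z=n^{-1/2}Z$, the value $\theta^0$ therefore equals $N^2/(n(\lambda^2-1)^2)$, up to an integer power of $\lambda^2$.

Modulo such powers, $1/(n(\lambda^2-1)^2)$ has subsequences converging to $\lambda^{1/2}$ and to $\lambda^{3/2}$. Theorem 2 gives

$$\limsup_nP_{n,0,0}\{\theta_t\to3\}\ge P\{2\lambda^{-1/2}<N^2<\lambda^{1/2}\},$$

$$\limsup_nP_{n,0,0}\{\theta_t\to\lambda^2\}\ge P\{\lambda^{-1/2}<N^2<\lambda^{1/2}\}.$$

Both right sides tend to one as $\lambda\to\infty$, and the two convergence events are disjoint. ∎
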